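\documentclass[10pt,journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\out}{\operatorname{out}}

\begin{document}

\title{Truthful Near-Optimal Resource Allocation for Mobile-Edge Cloud Computing with Private Offloading Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
In mobile-edge cloud computing, a user can often finish a task with several different combinations of subchannels and computation capacity, and only the user knows which combinations work and what they are worth. Chen \emph{et al.} gave a truthful admission mechanism for one fixed combination per user, with an approximation ratio that tends to zero as the capacities grow. In this paper every user has a private menu of combinations and values, and we compare with the optimum over all menu entries. Suppose that each user has a fixed base-station and each base-station has a fixed cloud. For every fixed integer $k\ge1$ and any number of base-stations and clouds, we give a deterministic truthful mechanism that respects all capacities and obtains at least $k/(k+1)$ of the optimal welfare. With $m$ menu entries in total, it computes the allocation and all prices in time $m^{\lceil(2k-1)/3\rceil}$, up to factors polylogarithmic in $m$ and the capacities. In particular, ratio $2/3$ takes near-linear time, which is the best ratio possible in that time unless 3SUM has a near-linear-time algorithm. We also obtain a truthful $1/2$-approximation for arbitrary monotone valuations given by value queries, and a truthful polynomial-time approximation scheme for users who may choose their base-station and cloud, provided that the coverage graph excludes a fixed minor.
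\end{abstract}

\section{Introduction}

Phones and wearable devices are now expected to recognize images, translate speech and render virtual scenes within a fraction of a second. Their processors are often too weak for this, and a distant data center is often too slow to reach. Mobile-edge cloud computing places servers next to the radio access network. An offloaded task then needs two scarce resources at once: subchannels at a base-station, and computation capacity at an edge cloud that many base-stations share.

Chen \emph{et al.} \cite{chen} proposed a two-stage framework for this joint communication and computation (JCC) resource allocation. Each user first picks, among the resource profiles that meet its deadline, the one of least normalized occupancy. The operator then admits users greedily and charges critical values. The mechanism is truthful with respect to the valuations. Its main guarantee \cite[Theorem 3]{chen} is the approximation ratio
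\begin{equation}
\rho_0=\frac12\left(\frac1{A_{\max}}+\frac1{B_{\max}}\right),\label{eq:old}
\end{equation}
where $A_{\max}$ is the largest number of subchannels at a base-station and $B_{\max}$ is the largest ratio of a cloud capacity to a virtual machine size. This ratio vanishes as the system grows. Moreover, it refers to the profiles fixed in the first stage, and fixing them can already cost an unbounded factor (Section \ref{sec:examples}).

Our goal is a mechanism that selects profiles and admits users together, and is nearly optimal. A user's private information is then a whole menu of profiles and values. Truthful approximation schemes for such users are known for one resource \cite{dn} and for a constant number of resources \cite{ktv}. A cloud with $K$ base-stations, however, has $K+1$ resources, and $K$ is part of the input.

Our contributions are listed below. Here $m$ is the total number of menu entries, and $\tO$ hides factors polylogarithmic in $m$ and the capacities. In the first two items, as in \cite{chen}, each user has a fixed base-station and each base-station has a fixed cloud.

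$\bullet$ \emph{We raise the ratio (\ref{eq:old}) to $k/(k+1)$ for every fixed $k$, measured against the optimum over all menu entries.} The running time is $\tO(m^{\lceil(2k-1)/3\rceil})$ for any number of base-stations (Theorem \ref{thm:alloc}). Thus ratio $1-\varepsilon$ has exponent at most $\frac{2}{3\varepsilon}+\frac13$. Ratio $2/3$ takes near-linear time, and a better ratio in that time would give a near-linear-time algorithm for 3SUM. The key step is an edge coloring that frees capacity at all resources at once, at the cost of a $1/(k+1)$ fraction of the welfare.

$\bullet$ \emph{We make the mechanism truthful for the entire menu, and compute all prices within the same time bound.} The mechanism is deterministic, and no user gains by changing values, changing demands, or adding or hiding profiles (Theorem \ref{thm:main}, our main result).

$\bullet$ \emph{We extend the method to richer valuations and richer networks.} With fixed association and arbitrary monotone valuations, we obtain ratio $1/2$ truthfully with polylogarithmically many value queries per user (Theorem \ref{thm:oracle}). When menu entries may name different base-stations and clouds, we obtain ratio $1-\varepsilon$ truthfully in polynomial time if the coverage graph excludes a fixed minor (Theorem \ref{thm:minor}).

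Section \ref{sec:model} describes the model, and Section \ref{sec:range} constructs the set of allocations over which we optimize. Sections \ref{sec:admission} and \ref{sec:pricing} treat admission control and pricing, and Section \ref{sec:ext} gives the extensions. Examples, related work and concluding remarks follow in Sections \ref{sec:examples}--\ref{sec:conclusion}.

\section{System Model}\label{sec:model}

There are $N$ users. Each user is associated with one base-station (station for short), and each station is connected to one cloud. Station $\kappa$ has $M_\kappa$ subchannels and cloud $l$ has computation capacity $B_l$. Capacities are positive integers. The capacities and the association are public. We discard stations and clouds without users, and let $b$ be the least integer such that $N$ and all capacities are below $2^b$.

User $n$ has a private \emph{menu} of \emph{options} $(q,F,v)$. Such an option says that $q$ subchannels and $F$ units of computation are worth $v\ge0$ to the user. The \emph{demands} $q$ and $F$ are nonnegative integers. Every menu contains the \emph{empty option} $(0,0,0)$ and no other option with $q=F=0$. The valuation $v_n(q,F)$ of a bundle $(q,F)$ is the largest value of an option whose demands are at most $q$ and $F$. The admission problem of \cite{chen} is the case of one nonempty option per user. More generally, a menu may list all profiles that meet the user's deadline, and may give higher values to faster ones.

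An \emph{allocation} $a$ gives every user a bundle $a_n=(q_n,F_n)$ of nonnegative integers. It is \emph{feasible} if the users of each station $\kappa$ receive at most $M_\kappa$ subchannels in total and the users of each cloud $l$ receive at most $B_l$ units of computation in total. Stations and clouds are both called \emph{resources}. For numbers $z_u$ and an index set $C$, we write $z(C)=\sum_{u\in C}z_u$.

Let $m\ge N$ be the total number of reported options. Options that exceed a capacity are ignored. We count arithmetic operations on $\mathcal{O}(b)$-bit integers, and additions, subtractions and comparisons of values. Throughout, $k\ge1$ is a fixed integer, and $\tO$ hides a polynomial in $b$ and $\log m$ that depends only on $k$. We put
\[
d=\lceil(2k-1)/3\rceil,
\]
and will use the inequalities
\begin{equation}
2d\ge k,\qquad 3d\ge 2k-1.\label{eq:d}
\end{equation}

Different clouds share no users and no constraints, so we run the mechanism separately for each cloud. This preserves truthfulness, the ratio and the time bound. Until Section \ref{sec:assoc} we therefore consider one cloud, of capacity $B$.

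\section{Rounded Resource Accounting}\label{sec:range}

In this section we construct a set $\mathcal{R}$ of feasible allocations that does not depend on the reports. At each resource, at most $k$ users will be counted exactly, and the load of the others will be rounded up. We first show how to make room for the rounding.

\subsection{Freeing Capacity at All Resources}

\begin{lem}\label{lem:color}
Consider a feasible allocation in which every user draws on one station and one cloud. The users can be colored with $k+1$ colors so that the following holds for every color $c$ and every resource. Let $z_n$ be the amount of that resource given to user $n$. The users of the resource whose color is not $c$ can be split into sets $E$ and $R$ such that $|E|\le k$ and
\begin{equation}
z(E)+\left(1+\tfrac1k\right)z(R)\le\text{capacity of the resource}.\label{eq:slack}
\end{equation}
\end{lem}
\begin{proof}
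At every resource, sort its users by nonincreasing amount and cut the list into consecutive blocks of $k+1$ users. The last block may be shorter. Form a bipartite multigraph whose vertices are the station blocks and the cloud blocks, with one edge per user joining its two blocks. All degrees are at most $k+1$. By K\H{o}nig's theorem \cite{konig}, the edges can be colored with $k+1$ colors so that edges sharing a vertex have different colors.

Fix a color $c$ and a resource. A full block contains exactly one user of color $c$. Hence every block, full or not, contains at most $k$ users of other colors. Let $E$ consist of these users in the first block, and $R$ of these users in the later blocks. Each later block is preceded by a full block, whose user of color $c$ receives at least as much as any user of the later block. Thus $z(R)\le k\,z(D)$, where $D$ is the set of users of color $c$ at the resource. The left side of (\ref{eq:slack}) is therefore at most $z(E)+z(R)+z(D)$, which is at most the capacity.
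\end{proof}

The point of the lemma is that one color class serves all resources. Removing the least valuable class costs at most a $1/(k+1)$ fraction of the welfare, however many stations there are.

\subsection{Rounded Loads}

Let $\Delta=4k(b+1)$. A \emph{grid point} is a number $i2^j$ with integers $0\le i\le2\Delta$ and $j\ge0$. For an integer $z\ge0$, let $\rnd(z)$ be the least grid point that is at least $z$. Then $\rnd(z)\le(1+1/\Delta)z$. Indeed, all integers up to $2\Delta$ are grid points, and for $\Delta2^j<z\le2\Delta2^j$ the rounding adds less than $2^j$. Let $G$ be the set of grid points not exceeding $2^b$, so that $|G|=\mathcal{O}(kb^2)$.

A \emph{ground set} $U$ is either the set of users of one station or the set of all stations. For each ground set, fix a binary tree of height at most $b$ with leaf set $U$. Given $C\subseteq U$ and nonnegative integers $z_u$, let leaf $u$ hold $\rnd(z_u)$ if $u\in C$, and $0$ otherwise. Let each internal node hold $\rnd$ of the sum held by its two children. The number at the root is the \emph{rounded sum} $\langle z\rangle_C$. It is nondecreasing in every $z_u$, and
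\[
z(C)\le\langle z\rangle_C\le\gamma z(C),\qquad \gamma=(1+1/\Delta)^{b+1}.
\]
Our choice of $\Delta$ gives
\begin{equation}
\gamma^2\le\exp\left(\tfrac1{2k}\right)\le1+\tfrac1k.\label{eq:gamma}
\end{equation}

We also need to keep the exactly counted users apart, so that they can be searched for separately. Name the users and the stations by distinct $b$-bit strings. A \emph{layout} $\mathcal{C}$ of order $t\ge0$ consists of at most $t$ bit positions and a list of $t$ distinct bit patterns on those positions. It splits any ground set into \emph{classes} $C_1,\dots,C_t$, formed by the elements that match the respective patterns, and a class $C_0$ of all other elements. The layout \emph{isolates} a set $A$ if $|A|=t$ and each of $C_1,\dots,C_t$ contains exactly one element of $A$.

Every set $A$ is isolated by some layout. To see this, start with no positions, and repeatedly add a position that distinguishes two elements of $A$ not yet distinguished. Each step increases the number of patterns occurring in $A$, so at most $|A|$ steps are made. For fixed $k$ there are $\mathcal{O}(b^{2k})$ layouts of order at most $2k$.

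For a layout $\mathcal{C}$ and a set $E\subseteq U$ of \emph{exempt} elements, define the \emph{charge}
\[
[z]_{\mathcal{C},E}=z(E)+\sum_{i=0}^t\langle z\rangle_{C_i\setminus E}.
\]
It is nondecreasing in every $z_u$ and satisfies
\begin{equation}
z(U)\le[z]_{\mathcal{C},E}\le z(E)+\gamma z(U\setminus E).\label{eq:charge}
\end{equation}

\subsection{The Allocation Range}

\begin{defn}\label{def:range}
(Allocation Range) A \emph{certificate} consists of
\begin{itemize}
\item for every station $\kappa$, two sets $Q_\kappa$ and $P_\kappa$ of its users and a layout $\mathcal{C}_\kappa$ isolating $Q_\kappa\cup P_\kappa$, where $|Q_\kappa|\le k$ for every $\kappa$ and $\sum_\kappa|P_\kappa|\le k$;
\item a layout $\mathcal{D}$ isolating the set of stations $\mathcal{K}^*=\{\kappa:P_\kappa\ne\emptyset\}$.
\end{itemize}
An allocation belongs to $\mathcal{R}$ if, for some certificate,
\begin{align}
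[q]_{\mathcal{C}_\kappa,Q_\kappa}&\le M_\kappa\quad\text{for every station }\kappa,\label{eq:radio}\\
[y]_{\mathcal{D},\mathcal{K}^*}&\le B,\quad\text{where }y_\kappa=[F]_{\mathcal{C}_\kappa,P_\kappa}.\label{eq:cpu}
\end{align}
\end{defn}

We call a set of allocations \emph{downward closed} if decreasing any amounts in a member gives another member.

\begin{lem}\label{lem:range}
The set $\mathcal{R}$ is downward closed and its members are feasible. For every feasible allocation $a$ and all nonnegative valuations $v_n$, there is $a'\in\mathcal{R}$ with
\[
\sum_n v_n(a'_n)\ge\frac{k}{k+1}\sum_n v_n(a_n).
\]
\end{lem}
\begin{proof}
The first sentence follows from the monotonicity of charges and the left inequality in (\ref{eq:charge}).

Color the users of $a$ by Lemma \ref{lem:color}. Obtain $a'$ by giving $(0,0)$ to the users of the color with least total value. This retains the required welfare. Let $Q_\kappa$ be the set $E$ of Lemma \ref{lem:color} for station $\kappa$. Let $P$ be the set $E$ for the cloud, and $P_\kappa$ its part at station $\kappa$. Choose any isolating layouts.

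For $a'$, condition (\ref{eq:radio}) follows from (\ref{eq:slack})--(\ref{eq:charge}). Let $R$ be the set of users outside $P$. Two applications of (\ref{eq:charge}) give
\[
[y]_{\mathcal{D},\mathcal{K}^*}\le\sum_{\kappa\in\mathcal{K}^*}y_\kappa+\gamma\sum_{\kappa\notin\mathcal{K}^*}y_\kappa\le F(P)+\gamma^2F(R),
\]
where $F$ refers to $a'$. This is at most $B$ by (\ref{eq:slack}) and (\ref{eq:gamma}).
\end{proof}

\section{Admission Control with Offloading Menus}\label{sec:admission}

We now turn to the operator's decision and show how to optimize exactly over $\mathcal{R}$. Exactness will be essential for truthfulness.

\subsection{Problem Formulation}

\begin{defn}
(Admission Control with Menus) Given the menus, find a feasible allocation $a$ that maximizes the welfare $\sum_n v_n(a_n)$. An algorithm has ratio $\rho$ if it always returns a feasible allocation with at least $\rho$ times the maximum welfare.
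\end{defn}

A \emph{choice} on a set of users selects one option for each of them. Its value is the sum of the values of these options. A choice on all users is \emph{valid} if its demands form an allocation in $\mathcal{R}$. Since $\mathcal{R}$ is downward closed, any bundle may be replaced by the demands of the best option that fits in it. Hence a valid choice of maximum value maximizes the welfare over $\mathcal{R}$. The users with nonempty options in that choice are the admitted users.

\subsection{Computational Complexity}

The $k$-SUM problem asks whether a given set of $N$ integers contains $k$ distinct elements with sum zero. The following reduction is due to Kulik and Shachnai \cite{ks}, in the form given in \cite[Theorem 1.4]{bkw}. We include it to show what running times can be expected.

\begin{thm}[\cite{ks,bkw}]\label{thm:hard}
For $k\ge2$, an instance of $k$-SUM with $N$ integers of absolute value below $Z$ can be solved by one call to any admission algorithm of ratio greater than $(k-1)/k$. The call has one station, capacities $kZ$, and $N$ users with one nonempty option each.
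\end{thm}
\begin{proof}
For each integer $x$, create a user with the option $(Z+x,Z-x,1)$. The two demands of a user sum to $2Z$, so at most $k$ users fit. A set of $k$ users fits exactly when its integers sum to zero. The algorithm therefore admits $k$ users if and only if the instance has a solution.
\end{proof}

In particular, a ratio above $2/3$ in time $\tO(m)$ would solve 3SUM on polynomially bounded integers in near-linear time. The recent subquadratic algorithms for 3SUM are far from this. They take time $\mathcal{O}(N^{1.9992})$ deterministically \cite{av} and $\mathcal{O}(N^{1.921})$ with randomization \cite{threesum}.

\subsection{Approximate Admission Control Algorithm}\label{sec:circuit}

We represent all valid choices by an acyclic \emph{circuit}, which will also give the prices. Every gate has a set of users as its \emph{scope}, and represents a family of choices on that scope. The gates are of four kinds.
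\begin{itemize}
\item There is one \emph{input} for each option $o$ of each user $n$. It represents the single choice of $o$ for $n$.
\item A \emph{constant} represents either the empty family or the unique choice on no users.
\item A \emph{union} of two gates with equal scopes represents the union of their families.
\item A \emph{product} of two gates with disjoint scopes represents all combinations of a member of the first with a member of the second.
\end{itemize}
Larger unions and products are built from binary ones. Let $\val(g)$ be the maximum value of a choice represented by gate $g$, or $-\infty$ if there is none. It is a maximum at a union and a sum at a product. Hence all these values, and a best choice at the output gate, can be found in time linear in the circuit size.

The next lemma is standard range searching, expressed in terms of circuits.

\begin{lem}\label{lem:join}
Suppose a left list and a right list have $s$ entries in total. Each entry $u$ has a gate, a key consisting of at most $k$ integers, and a vector $w(u)\in\mathbb{Z}^2$. Suppose that right entries with the same key have the same scope, disjoint from the scopes of the left entries with that key. Given $z\in\mathbb{Z}^2$, in time $\tO(s)$ we can build, for every left entry $u$, a gate for the union of the products of $u$ with all right entries $u'$ that have the same key and satisfy $w(u)+w(u')\le z$.
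\end{lem}
\begin{proof}
Treat each key separately. Sort the right entries by first coordinate and build a balanced binary tree on them. At each node, sort the entries below it by second coordinate and build a union gate for each prefix of that order, reusing the previous prefix. The entries with $w(u')\le z-w(u)$ form $\mathcal{O}(\log s)$ such prefixes, which are found by binary search. Take their union and multiply it by the gate of $u$.
\end{proof}

We build the circuit in four steps. All rounded partial sums arising in (\ref{eq:radio}) and (\ref{eq:cpu}) for a valid choice are at most a capacity, so they lie in $G$. Larger ones are discarded.

\emph{Step 1: classes of users.} Consider a station and a class $C$ of its users in some layout of order at most $2k$. For each node of the station's tree and each $(x,f)\in G^2$, build a gate for the choices, on the users of $C$ below that node, whose two rounded partial sums at the node are $x$ and $f$. At a leaf in $C$, this is a union of inputs. At a leaf outside $C$, it is a constant. At an internal node, it is the union of the products of those pairs of child gates whose sums round to $(x,f)$. This takes $\mathcal{O}(|G|^4)$ gates per internal node. Call the root gates $X_C(x,f)$.

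An exempt user has one of three \emph{types}: \emph{radio} if it lies only in $Q_\kappa$, \emph{computation} if it lies only in $P_\kappa$, and \emph{joint} if it lies in both. For each $n\in C$, each option $o$ of $n$ and each type $\tau$, repeat the construction with $n$ restricted to $o$ and with its exempt demands counted as zero. Only the path from $n$ to the root needs new gates. Call the new root gates $X_{C,n,o,\tau}(x,f)$.

A \emph{scheme} $\sigma$ consists of a layout of order $t\le2k$, types $\tau_1,\dots,\tau_t$, and pairs $(x_i,f_i)\in G^2$ for $0\le i\le t$. At most $k$ of the types may be radio or joint, and at most $k$ may be computation or joint. Write $x(\sigma)=\sum_ix_i$ and $f(\sigma)=\sum_if_i$, and let $h(\sigma)$ be the number of joint types. A scheme does not refer to a particular station, and there are $\tO(1)$ schemes.

At a station $\kappa$, a scheme defines a \emph{base gate} $X_{C_0}(x_0,f_0)$ and $t$ \emph{lists}. List $i$ has type $\tau_i$ and has one entry for each option $o$ of each user $n\in C_i$. This entry carries the gate $X_{C_i,n,o,\tau_i}(x_i,f_i)$ and the \emph{exact demands} $(\hat q,\hat F)$. These are the demands of $o$, with a demand replaced by zero if the type does not exempt it.

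Picking one entry from each list determines $Q_\kappa$ and $P_\kappa$. For every choice in the product of the picked gates and the base gate, condition (\ref{eq:radio}) reads
\begin{equation}
\sum\hat q+x(\sigma)\le M_\kappa,\label{eq:local}
\end{equation}
and the computation charge of the station is
\begin{equation}
y_\kappa=\sum\hat F+f(\sigma),\label{eq:y}
\end{equation}
where the sums run over the picked entries.

\emph{Step 2: eliminating the radio lists.} Consider a station $\kappa$ and a scheme $\sigma$ with $h=h(\sigma)\le d$. Let $u$ be a tuple with one entry from each joint list; for $h=0$ it is the empty tuple. We build a gate $J_{\kappa,\sigma}(u)$ as the union, over all tuples from the radio lists that together with $u$ satisfy (\ref{eq:local}), of the product of the gates in both tuples. The computation lists play no role here, since they have $\hat q=0$.

There are at most $k-h\le2d-h$ radio lists. Put the joint lists and $d-h$ of the radio lists (or all of them, if there are fewer) on the left. Put the remaining radio lists, at most $d$ in number, on the right. Enumerate the tuples of each side, with the products of their gates, and apply Lemma \ref{lem:join} to the inequality (\ref{eq:local}). For each $u$, take the union of the resulting gates over the left tuples that extend $u$.

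\emph{Step 3: classes of stations.} A station outside $\mathcal{K}^*$ uses a scheme with only radio lists. For each station $\kappa$ and each $\beta\in G$, take the union, over such schemes with $\rnd(f(\sigma))=\beta$, of the product of $J_{\kappa,\sigma}(\emptyset)$ and the base gate. Use these gates at the leaves of the tree of stations, and proceed as in Step 1 with one rounded sum instead of two.

For every class $D$ of stations in a layout of order at most $k$, this gives gates $Y_D(\beta)$. The gate $Y_D(\beta)$ represents the choices on the users of $D$ for which sets $Q_\kappa$ and layouts $\mathcal{C}_\kappa$ exist, with $P_\kappa=\emptyset$, such that (\ref{eq:radio}) holds throughout $D$ and $\langle y\rangle_D=\beta$. By rebuilding one path for each $\kappa\in D$, we also obtain the gates $Y_{D\setminus\{\kappa\}}(\beta)$.

\emph{Step 4: the cloud.} A \emph{plan} consists of a layout of order $r\le k$, with station classes $D_0,\dots,D_r$, numbers $\beta_0,\dots,\beta_r\in G$, and schemes $\sigma_1,\dots,\sigma_r$. Each of these schemes must have at least one computation or joint list, and together they must have at most $k$ such lists. There are $\tO(1)$ plans.

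For each plan we build a gate for the following family. Pick a station $\kappa_j\in D_j$ for each $j\ge1$, and one entry from each list of $\sigma_j$ at $\kappa_j$. Require (\ref{eq:local}) at each $\kappa_j$, and require
\begin{equation}
\sum\hat F+\sum_{j=1}^rf(\sigma_j)+\sum_{j=0}^r\beta_j\le B,\label{eq:global}
\end{equation}
where the first sum runs over all picked entries. Multiply the gates of the picked entries, the base gates of the stations $\kappa_j$, the gates $Y_{D_j\setminus\{\kappa_j\}}(\beta_j)$, and $Y_{D_0}(\beta_0)$. The family of the plan is the union of these products over all such picks.

To build this gate, we form a \emph{group} of lists for each $j\ge1$. Every list of group $j$ collects its entries from all stations $\kappa\in D_j$, and each entry records its station. Every list has a \emph{weight} $\omega$ and at most $m^\omega$ entries.
\begin{itemize}
\item If $h(\sigma_j)\le d$, the group is \emph{small}. It contains the computation lists, each of weight $1$. If $h(\sigma_j)\ge1$, it also contains one list of weight $h(\sigma_j)$. The entries of this list are the joint tuples $u$ of Step 2, each with gate $J_{\kappa,\sigma_j}(u)$ and with the total $\hat F$ of $u$.
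\item If $h(\sigma_j)>d$, the group is \emph{large}. It contains all lists of $\sigma_j$, each of weight $1$.
\end{itemize}
Since $2d\ge k$, at most one group is large. Every group has at least one list, and we designate one as its \emph{first list}. In the first list of group $j$, multiply each entry from station $\kappa$ by the base gate at $\kappa$ and by $Y_{D_j\setminus\{\kappa\}}(\beta_j)$. If $h(\sigma_j)=0$, multiply it by $J_{\kappa,\sigma_j}(\emptyset)$ as well.

It remains to pick one entry per list so that the stations agree within each group, (\ref{eq:global}) holds, and (\ref{eq:local}) holds for the large group if there is one. For small groups, (\ref{eq:local}) is already enforced by the gates $J$.

\begin{lem}\label{lem:split}
The lists of all groups can be split into two sides, each of total weight at most $d$.
\end{lem}
\begin{proof}
Suppose first that all groups are small. The total weight is at most $k$, and each weight is at most $d$. Move lists to the left in order of nonincreasing weight, until the left weight is at least $k-d$ or no list remains. The right weight is then at most $d$. If at most one list was moved, the left weight is at most $d$. Otherwise every weight is at most $k-d-1$, and so was the left weight before the last move. The left weight is then at most $2(k-d-1)\le d$ by (\ref{eq:d}).

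Now suppose that a large group has $h>d$ joint lists. It has at most $k-h$ radio lists, so the total weight is at most $2k-h\le2k-d-1\le2d$. The other groups have total weight at most $k-h\le d$. Put them on the left, and add lists of the large group until the left weight is $d$ or no list remains. The rest have weight at most $d$.
\end{proof}

On each side, enumerate the tuples whose stations agree within each group, with the products of their gates. There are at most $m^d$ of them. The key of a tuple consists of the stations of those groups that have lists on both sides. The first coordinate of its vector is its total $\hat F$. The second is the total $\hat q$ of its entries in the large group, minus $M_\kappa$ if it includes the first list of that group, where $\kappa$ is the station of the group. Without a large group, the second coordinate is zero. Then (\ref{eq:global}) and the remaining instance of (\ref{eq:local}) take the form $w(u)+w(u')\le z$, with $z$ depending only on the plan.

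The scope conditions of Lemma \ref{lem:join} hold. A group $j$ that lies on one side contributes all users of $D_j$ to that side, whichever station is picked. For a group on both sides, the key determines how the users of $D_j$ are divided between them. Apply Lemma \ref{lem:join}, take the union over the left tuples, and multiply by $Y_{D_0}(\beta_0)$. This is the gate of the plan. The \emph{output gate} is the union over all plans. Algorithm \ref{alg:admit} summarizes the procedure.

\begin{algorithm}[t]
\caption{Admission Control with Menus}\label{alg:admit}
\begin{algorithmic}[1]
\State \textbf{build} the gates $X$, $J$ and $Y$ of Steps 1--3
\For{each plan}
\State \textbf{split} its lists by Lemma \ref{lem:split}
\State \textbf{build} its gate by Lemma \ref{lem:join}
\EndFor
\State \textbf{build} the output gate and compute $\val$ at all gates
\State \textbf{return} a best choice at the output gate, giving each user the demands of its chosen option
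\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{thm}\label{thm:alloc}
The output gate represents exactly the valid choices. Algorithm \ref{alg:admit} maximizes the welfare over $\mathcal{R}$, has ratio $k/(k+1)$, and runs in time $\tO(m^d)$.
\end{thm}
\begin{proof}
Take a valid choice with its certificate. At each station, the layout, the types of the exempt users and the rounded sums of the classes form a scheme. The exempt users and their options specify one entry of each list, and these entries satisfy (\ref{eq:local}). The layout $\mathcal{D}$, the schemes of the stations in $\mathcal{K}^*$ and the numbers $\beta_j=\langle y\rangle_{D_j\setminus\mathcal{K}^*}$ form a plan. By (\ref{eq:y}), inequality (\ref{eq:global}) is the same as (\ref{eq:cpu}). Thus the choice belongs to the family of this plan.

Conversely, take a member of the family of a plan. The picked entries and the schemes $\sigma_j$ specify $Q_\kappa$, $P_\kappa$ and $\mathcal{C}_\kappa$ at $\kappa_1,\dots,\kappa_r$, with $P_\kappa\ne\emptyset$ and $\sum_j|P_{\kappa_j}|\le k$. At every other station, the gates $Y$ provide these data with $P_\kappa=\emptyset$. The layout of the plan isolates $\mathcal{K}^*=\{\kappa_1,\dots,\kappa_r\}$, so we have a certificate. Condition (\ref{eq:radio}) holds by (\ref{eq:local}), and (\ref{eq:cpu}) holds by (\ref{eq:y}) and (\ref{eq:global}). The choice is therefore valid.

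It follows that the algorithm maximizes the welfare over $\mathcal{R}$. Feasibility and the ratio follow from Lemma \ref{lem:range}.

There are $\tO(1)$ layouts, schemes, plans and elements of $G$. Step 1 spends $\tO(1)$ time per tree node and per option, and Step 3 spends $\tO(1)$ time per station. If station $\kappa$ has $m_\kappa$ options, Step 2 takes time $\sum_\kappa\tO(m_\kappa^d)=\tO(m^d)$. Step 4 takes time $\tO(m^d)$ by Lemmas \ref{lem:join} and \ref{lem:split}.
\end{proof}

Although up to $k$ users are exempt at every station, the exponent does not depend on the number of stations. The reason is that a station outside $\mathcal{K}^*$ affects the rest of the system through one grid point only.

\section{Truthful Pricing with Offloading Menus}\label{sec:pricing}

The operator sees only the reported menus. We write $\lambda_n$ for the valuation defined by the report of user $n$, and $v_n$ for the true one. A user who receives $a_n$ and pays $p_n$ has utility $v_n(a_n)-p_n$.

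\begin{defn}
(Truthfulness) A mechanism is truthful if, for all reports of the other users, reporting the true menu maximizes a user's utility among all menus.
\end{defn}

\subsection{Truthful Pricing Scheme}

We use Vickrey--Clarke--Groves prices relative to $\mathcal{R}$, as is usual for maximal-in-range mechanisms \cite{nr}. Let $a$ be the returned allocation, and set
\begin{equation}
\begin{split}
W_{-n}&=\max_{a'\in\mathcal{R}}\sum_{i\ne n}\lambda_i(a'_i),\\
p_n&=W_{-n}-\sum_{i\ne n}\lambda_i(a_i).
\end{split}\label{eq:price}
\end{equation}
Computing each $W_{-n}$ separately would multiply the running time by $N$. Algorithm \ref{alg:price} instead obtains all of them in one backward pass through the circuit.

\begin{algorithm}[t]
\caption{Pricing with Menus}\label{alg:price}
\begin{algorithmic}[1]
\State \textbf{set} $\out=0$ at the output gate and $\out=-\infty$ elsewhere
\For{each gate $g$, parents before children}
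\For{each child $g'$ of $g$, with other child $g''$}
\State $s\gets\val(g'')$ if $g$ is a product, and $s\gets0$ otherwise
\State $\out(g')\gets\max\{\out(g'),\out(g)+s\}$
\EndFor
\EndFor
\State \textbf{set} each $W_{-n}$ to $\out$ at the input of the empty option of $n$
\State \textbf{return} the prices (\ref{eq:price})
\end{algorithmic}
\end{algorithm}

\subsection{Truthfulness Analysis}

We first recall the standard argument, which we also need in Section \ref{sec:ext}.

\begin{lem}[\cite{nr}]\label{lem:vcg}
Suppose a mechanism maximizes the reported welfare over a set of allocations that does not depend on the reports, and charges the prices (\ref{eq:price}) relative to that set. Then it is truthful, and $0\le p_n\le\lambda_n(a_n)$ for every $n$.
\end{lem}
\begin{proof}
The utility of user $n$ is $v_n(a_n)+\sum_{i\ne n}\lambda_i(a_i)-W_{-n}$. The last term does not depend on the user's report. A true report makes the mechanism maximize the other terms over the set, and every report leads to an allocation in the same set. The bounds on $p_n$ follow from $\sum_{i\ne n}\lambda_i(a_i)\le W_{-n}\le\sum_i\lambda_i(a_i)$.
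\end{proof}

\begin{thm}\label{thm:main}
Fix $k\ge1$. In the model of Section \ref{sec:model}, with any number of stations and clouds, Algorithms \ref{alg:admit} and \ref{alg:price} form a deterministic truthful mechanism of ratio $k/(k+1)$. Prices are nonnegative, and truthful users have nonnegative utility. The allocation and all $N$ prices are computed in total time $\tO(m^{\lceil(2k-1)/3\rceil})$.
\end{thm}
\begin{proof}
The circuit depends on the reported options, but $\mathcal{R}$ depends only on $k$ and the public data. By Theorem \ref{thm:alloc} and Lemma \ref{lem:vcg}, it remains to check that Algorithm \ref{alg:price} computes the numbers $W_{-n}$ within the time bound.

Since $\mathcal{R}$ is downward closed, $W_{-n}$ is the largest value of a valid choice in which $n$ takes the empty option. Let $g_n$ be the input of that option. Every such choice arises from a path from the output gate to $g_n$, together with one member of the other child at each product gate on the path. Conversely, every such path and collection of members gives a valid choice in which $n$ takes the empty option.

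For a fixed path, the best value is therefore the sum of $\val$ over these other children. By induction in the order of processing, $\out(g)$ is the maximum of this sum over all paths from the output to $g$. Hence $\out(g_n)=W_{-n}$. The pass takes time linear in the circuit size. Each sum in (\ref{eq:price}) is then obtained by subtracting one term from the total welfare.
\end{proof}

For $0<\varepsilon<1$, taking $k=\lceil1/\varepsilon\rceil-1$ gives ratio $1-\varepsilon$ with $d\le(2k+1)/3\le\frac{2}{3\varepsilon}+\frac13$. The values $k=2,3,5$ give the ratios $2/3$, $3/4$ and $5/6$ in time $\tO(m)$, $\tO(m^2)$ and $\tO(m^3)$, respectively.

\section{Extensions}\label{sec:ext}

\subsection{Valuations Given by Queries}

If every additional unit of a resource shortens the delay, a menu may be too long to list. Suppose instead that $v_n$ is any nondecreasing function of $(q,F)$ with $v_n(0,0)=0$, and that the operator can query the reported function at any bundle.

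\begin{thm}\label{thm:oracle}
For such valuations and the fixed association of Section \ref{sec:model}, there is a deterministic truthful mechanism of ratio $1/2$ that makes $b^{\mathcal{O}(1)}$ queries per user and computes the allocation and all prices in time $Nb^{\mathcal{O}(1)}$.
\end{thm}
\begin{proof}
Use $\mathcal{R}$ with $k=1$, and consider a member with its certificate. Raising every nonexempt amount $z$ to $\rnd(z)$ changes no charge. Each resource has at most one exempt user, and we raise that user's amount until the charge equals the capacity. The allocation stays in $\mathcal{R}$, and no user's value decreases.

The layouts $\mathcal{C}_\kappa$ have at most three classes, and $\mathcal{D}$ has at most two. Thus each $q_n$ now lies in $G$ or equals $M_\kappa$ minus a sum of three elements of $G$, where $\kappa$ is the station of $n$. Each $F_n$ lies in $G$ or equals $B$ minus a sum of five elements of $G$. This leaves $b^{\mathcal{O}(1)}$ bundles per user.

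Query these bundles and use the answers as menus. By the argument above, this changes neither the maximum welfare over $\mathcal{R}$ nor any $W_{-n}$. Algorithms \ref{alg:admit} and \ref{alg:price} therefore compute a maximizer over $\mathcal{R}$ and the prices (\ref{eq:price}) for the reported functions. Lemmas \ref{lem:range} and \ref{lem:vcg} apply, and the time bound follows from $d=1$.
\end{proof}

Even for a single resource, no maximal-in-range mechanism with polynomially many queries has a better constant ratio \cite{dn}.

\subsection{Choice of Base-Station and Cloud}\label{sec:assoc}

We now drop the fixed association. Each user $n$ has a public set $\Gamma_n$ of reachable stations and clouds. Each nonempty option names one station and one cloud in $\Gamma_n$, a demand at each, and a value. An allocation gives user $n$ an amount $z_{nj}$ of each resource $j\in\Gamma_n$, and the user obtains the value of its best option that fits.

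The \emph{coverage graph} has the resources as vertices, and joins two resources if some $\Gamma_n$ contains both. In Section \ref{sec:model} it is a union of stars. As another example, take a hexagonal cell layout in which every user reaches only mutually adjacent cells, with $c$ clouds reachable from everywhere. This graph is planar apart from $c$ vertices, so it has no $K_{c+5}$ minor. Some restriction on the graph is needed unless $\mathrm{P}=\mathrm{NP}$, since the unrestricted problem contains the generalized assignment problem, which is APX-hard \cite{ck}.

We use the following result of Demaine \emph{et al.} \cite{dhk}. For every fixed graph $H$ there is a constant $c_H$ such that, for every $\ell\ge2$, the vertices of any $H$-minor-free graph can be partitioned in polynomial time into $\ell$ sets, any $\ell-1$ of which induce a graph of treewidth at most $c_H\ell$.

\begin{thm}\label{thm:minor}
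Fix a graph $H$ and $0<\varepsilon<1$. For users with private menus and a public coverage graph without an $H$ minor, there is a deterministic truthful polynomial-time mechanism of ratio $1-\varepsilon$.
\end{thm}
\begin{proof}
Let $\ell=\lceil4/\varepsilon\rceil$ and $k=\lceil2/\varepsilon\rceil$. Compute the partition above, and let $V_i$ be the set of resources outside its $i$th part. Let $\mathcal{R}_i$ consist of the allocations that use only resources in $V_i$ and have the following property. For each $j\in V_i$ there are a set $E_j$ of at most $k$ users and a \emph{unit} $\mu_j\in\{1,2,4,\dots,2^b\}$ with
\begin{align*}
&u_j:=\sum_{n\notin E_j}\lceil z_{nj}/\mu_j\rceil\le3kN,\\
&\sum_{n\in E_j}z_{nj}+\mu_ju_j\le\text{capacity of }j.
\end{align*}
The set $\bigcup_i\mathcal{R}_i$ is downward closed, consists of feasible allocations, and does not depend on the reports. We maximize over it and use the prices of Lemma \ref{lem:vcg}, which gives truthfulness.

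For the ratio, take an optimal choice of options. Each option meets at most two parts. So for some $i$, deleting the options that meet part $i$ loses at most a $2/\ell$ fraction of the welfare. Apply Lemma \ref{lem:color} to the remaining users with nonempty options, and delete the least valuable color. At least a fraction $(1-2/\ell)k/(k+1)\ge1-\varepsilon$ of the optimum remains.

We check that the result lies in $\mathcal{R}_i$. At resource $j$, take $E_j=E$ from Lemma \ref{lem:color}, and let $s=z(R)$. If $s<kN$, take $\mu_j=1$, so that $u_j=s$. Otherwise take the power of two with $kN\mu_j\le s<2kN\mu_j$. Then $u_j\le s/\mu_j+N\le3kN$ and $\mu_ju_j\le s+N\mu_j\le(1+1/k)s$. In both cases (\ref{eq:slack}) gives the capacity condition.

It remains to optimize exactly over each $\mathcal{R}_i$. By downward closure it suffices to consider choices of options. A \emph{descriptor} of resource $j$ consists of a unit and of reservations for at most $k$ distinct users, each reservation being the demand at $j$ of an option of that user. The reservations must fit in the capacity. The \emph{allowance} is the smaller of $3kN$ and the number of whole units that fit in the unreserved capacity. There are at most $(b+1)(m+1)^k$ descriptors per resource. A choice that uses only $V_i$ lies in $\mathcal{R}_i$ exactly when every resource has a descriptor under which the users with reservations stay within them, and the rounded-up unit counts of the others total at most the allowance.

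Compute a tree decomposition of constant width for the graph induced by $V_i$ \cite{bod}. Each set $\Gamma_n\cap V_i$ is a clique and hence lies in a bag. We may therefore take the decomposition to be rooted and binary, with an empty root bag and with a separate leaf with bag $\Gamma_n\cap V_i$ for each user $n$.

A \emph{state} at a node gives, for each resource in its bag, a descriptor and the number of units consumed by the users below the node. This number must not exceed the allowance. For each state we store the best value of a choice on those users that respects the reservations, produces these counts, and can be given satisfying descriptors at the resources that occur only strictly below the node.

At a user's leaf we try all options that use only $V_i$. At any other leaf the counts and the value are zero. At an internal node we try all combinations of child states whose descriptors agree with those of the node on shared resources. Counts are added, with count zero for a resource absent from a child's bag. The bags containing a resource form a connected subtree. Hence each resource receives one descriptor, and its full count is compared with the allowance at the top of that subtree. The root thus holds the exact optimum.

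Bags have constant size, so the number of states is polynomial. The prices require $N$ further runs.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

Our results are worst-case guarantees, and we report no simulations. For scale, the simulation parameters of \cite{chen} allow $A_{\max}=15$ and $B_{\max}=40$, for which (\ref{eq:old}) is about $0.046$. The following two examples show that each stage of that framework can lose an unbounded factor.

First consider greedy admission, which ranks users by value divided by the occupancy $q/M+F/B$. Take one station with $M=B>4$, and two users with the options $(1,1,2)$ and $(1,B,B)$. Their ranking metrics are $B$ and $B^2/(B+1)$. The first user is admitted and blocks the second, so the welfare is $2$ while the optimum is $B$. Here (\ref{eq:old}) equals $1/B$, so the decay of that bound is real. Both users demand one subchannel, so the example also shows that the ratio $1/2$ stated for equal demands in \cite[Theorem 2]{chen} needs a further assumption. Our mechanism admits the second user for every $k$.

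Next consider the selection of profiles. Take $K\ge2$ stations with four subchannels and one user each, and a cloud with $B=4K$. Every user has the options $(4,4,1)$ and $(1,3K,1)$, with occupancies $1+1/K$ and $1$. Each user thus submits the second profile, after which even an exact admission algorithm serves only one user. The first profile lets all $K$ users be served. Our mechanism serves at least $kK/(k+1)$ of them.

\section{Related Work}\label{sec:related}

The network model and the admission problem are due to Chen \emph{et al.} \cite{chen}. Gao and Easwaran \cite{ge} gave a $1/6$-approximation algorithm for a related joint offloading and resource allocation problem. Ahmadian and Friggstad \cite{af} gave an approximation scheme for demand matching in graphs that exclude a fixed minor. Their result is the closest predecessor of Theorem \ref{thm:minor}, but it has no menus and no incentive constraints. The deletion of one part in our proof is Baker's technique \cite{baker}.

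In mechanism design, Briest \emph{et al.} \cite{bkv} gave a truthful fully polynomial scheme for knapsack auctions with one option per bidder. It rests on monotonicity, which does not suffice for private menus. Dobzinski and Nisan \cite{dn} handled menus for one resource by serving a few bidders exactly and the rest in rounded amounts. They also obtained ratio $1/2$ with value queries. Our ranges build on their idea. Krysta \emph{et al.} \cite{ktv} extended the approximation scheme to a constant number of resources, with an exponent that grows with that number. This covers a cloud with boundedly many stations. To our knowledge, no deterministic truthful approximation scheme for private menus was known for an unbounded number of stations with capacities encoded in binary.

With one station, one nonempty option per user and no incentives, our problem is two-dimensional knapsack. Bringmann \emph{et al.} \cite{bkw} recently obtained ratio $2/3-\delta$ for it in near-linear time, and ratio $1-\varepsilon$ with exponent $\frac1{2\varepsilon}+\mathcal{O}(1)$. They also showed that its exponent is within an additive constant of that of $k$-SUM for $k=\lceil1/\varepsilon\rceil-1$. We follow them in combining spare capacity, a rounded dynamic program and a meet-in-the-middle search with range queries. In their special case their exponent is smaller than ours for small $\varepsilon$. Their dynamic program approximates the values, however, whereas Lemma \ref{lem:vcg} requires exact maximization.

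Several of our tools are classical. The blocks in Lemma \ref{lem:color} adapt the rounding argument of Shmoys and Tardos \cite{st}, and splitting vertices before applying K\H{o}nig's theorem is the usual route to equitable edge colorings \cite{werra}. Layouts are a form of color-coding \cite{ayz}. Algorithm \ref{alg:price} is the $(\max,+)$ version of computing all partial derivatives of a circuit in one pass \cite{bs}.

\section{Conclusion}\label{sec:conclusion}

We gave a deterministic truthful mechanism that selects resource profiles and admits users with ratio $k/(k+1)$, for fixed association and any number of stations and clouds. It computes the allocation and all prices in time $\tO(m^{\lceil(2k-1)/3\rceil})$. The same coloring lemma gives ratio $1/2$ for valuations accessed by queries, and an approximation scheme for flexible association on minor-free coverage graphs.

Two questions remain. For large $k$ our exponent is about $2k/3$, while Theorem \ref{thm:hard} gives only the exponent of $k$-SUM as a lower bound, which is at most $\lceil k/2\rceil$. We do not know whether truthfulness for menus forces this gap. Also, the polylogarithmic factors in our bounds have high degree and would have to be reduced for practical use.

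\begin{thebibliography}{99}

\bibitem{chen}
X.~Chen, W.~Li, S.~Lu, Z.~Zhou, and X.~Fu, ``Efficient resource allocation for on-demand mobile-edge cloud computing,'' arXiv:1806.03124, 2018.

\bibitem{dn}
S.~Dobzinski and N.~Nisan, ``Mechanisms for multi-unit auctions,'' \emph{Journal of Artificial Intelligence Research}, vol.~37, pp. 85--98, 2010.

\bibitem{ktv}
P.~Krysta, O.~Telelis, and C.~Ventre, ``Mechanisms for multi-unit combinatorial auctions with a few distinct goods,'' \emph{Journal of Artificial Intelligence Research}, vol.~53, pp. 721--744, 2015.

\bibitem{konig}
D.~K\H{o}nig, ``\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre,'' \emph{Mathematische Annalen}, vol.~77, pp. 453--465, 1916.

\bibitem{ks}
A.~Kulik and H.~Shachnai, ``There is no EPTAS for two-dimensional knapsack,'' \emph{Information Processing Letters}, vol.~110, no.~16, pp. 707--710, 2010.

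\bibitem{bkw}
K.~Bringmann, A.~Kulik, and K.~W\c{e}grzycki, ``Fine-grained complexity of approximating vector knapsack: A faster algorithm and equivalence with $k$-SUM in 2D,'' arXiv:2608.27600, 2026.

\bibitem{av}
J.~Alman and V.~Vassilevska Williams, ``Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs,'' arXiv:2610.06783, 2026.

\bibitem{threesum}
``3SUM in $O(n^{1.921})$ time via selected-entries subset convolution,'' arXiv:2612.10907, 2026.

\bibitem{nr}
N.~Nisan and A.~Ronen, ``Computationally feasible VCG mechanisms,'' \emph{Journal of Artificial Intelligence Research}, vol.~29, pp. 19--47, 2007.

\bibitem{ck}
C.~Chekuri and S.~Khanna, ``A polynomial time approximation scheme for the multiple knapsack problem,'' \emph{SIAM Journal on Computing}, vol.~35, no.~3, pp. 713--728, 2005.

\bibitem{dhk}
E.~D. Demaine, M.~Hajiaghayi, and K.~Kawarabayashi, ``Algorithmic graph minor theory: Decomposition, approximation, and coloring,'' in \emph{IEEE FOCS}, 2005, pp. 637--646.

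\bibitem{bod}
H.~L. Bodlaender, ``A linear-time algorithm for finding tree-decompositions of small treewidth,'' \emph{SIAM Journal on Computing}, vol.~25, no.~6, pp. 1305--1317, 1996.

\bibitem{ge}
C.~Gao and A.~Easwaran, ``Local ratio based real-time job offloading and resource allocation in mobile edge computing,'' arXiv:2503.16794, 2025.

\bibitem{af}
S.~Ahmadian and Z.~Friggstad, ``Further approximations for demand matching: Matroid constraints and minor-closed graphs,'' in \emph{ICALP}, 2017.

\bibitem{baker}
B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{Journal of the ACM}, vol.~41, no.~1, pp. 153--180, 1994.

\bibitem{bkv}
P.~Briest, P.~Krysta, and B.~V\"ocking, ``Approximation techniques for utilitarian mechanism design,'' \emph{SIAM Journal on Computing}, vol.~40, no.~6, pp. 1587--1622, 2011.

\bibitem{st}
D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized assignment problem,'' \emph{Mathematical Programming}, vol.~62, pp. 461--474, 1993.

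\bibitem{werra}
D.~de~Werra, ``Equitable colorations of graphs,'' \emph{Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle}, vol.~5, pp. 3--8, 1971.

\bibitem{ayz}
N.~Alon, R.~Yuster, and U.~Zwick, ``Color-coding,'' \emph{Journal of the ACM}, vol.~42, no.~4, pp. 844--856, 1995.

\bibitem{bs}
W.~Baur and V.~Strassen, ``The complexity of partial derivatives,'' \emph{Theoretical Computer Science}, vol.~22, no.~3, pp. 317--330, 1983.

\end{thebibliography}

\end{document}
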